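# Generalization of coefficient-based regularized ranking without covering numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Pan and Li proposed a least square ranking algorithm with coefficient regularization, proved its representer theorem, and bounded its generalization error through covering numbers. In this paper, we give a shorter analysis that needs no covering number. The difference between the expected and empirical risks is a quadratic form in the coefficients, and each entry of this form involves at most two kernel centers. One scalar concentration estimate, followed by the Cauchy–Schwarz and Jensen inequalities, then gives a uniform bound. It has the exponent of the usual covering bound, with the covering number replaced by 2. The kernel need not be symmetric, positive semi-definite or continuous.

**Keywords:** Ranking; Coefficient regularization; Generalization bound; Data dependent hypothesis space

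## 1. Introduction

A ranking algorithm learns a score function whose differences predict the preferences between inputs. For Mercer kernels, the generalization of regularized ranking has been analyzed by stability [2], operator approximation [3], and covering numbers combined with $U$-statistics [4]. Chen, Pan and Li [1] removed the Mercer condition by penalizing the coefficients of a kernel expansion. For the resulting algorithm, CLSRRank, they established a representer theorem and a generalization bound in terms of covering numbers.

An analysis of CLSRRank has to overcome two obstacles:

- *General kernel.* There is no reproducing property with which to control the hypothesis space.
- *Data dependence.* The same sample supplies the kernel centers and evaluates the empirical risk.

The covering method treats both by placing all possible hypothesis spaces in a fixed class, discretizing that class, and estimating the size of the net. We instead expand the square in the loss. Each resulting term depends on at most two centers, and conditioning on them costs only $4/m$ for a sample of size $m$.

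The ingredients have precedents. Greenshtein and Ritov [5] bounded the deviation of a squared risk as a quadratic form, for a fixed dictionary. Conditioning on the points that define a hypothesis comes from sample compression [6], and averaging exponential moments comes from PAC-Bayesian analysis [7]. The closest argument known to us is that of Germain et al. [8], who combine these two ideas for classification with general similarity functions. For regression with indefinite kernels, Sun and Wu [9] obtained capacity independent bounds by integral operators.

The results of this paper are the following:

- The representer theorem of [1] is recovered by completing a square (Theorem 1). This is the known calculation behind RankRLS [10], and we claim no novelty for it.
- The main result is a short proof of a generalization bound with explicit constants and no capacity term (Theorem 2). Its only concentration tool is the bounded differences inequality.
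- A separate argument gives a relative bound with a remainder of order $\log m/(\lambda m)$ for small $\lambda$ (Theorem 3).

One limitation should be stated. The text of [1] available to us ends within the proof of its Theorem 1, so we have not seen the exact statement of its covering number bound. Our comparison is with the standard covering bound derived in Remark 1, and we cannot certify a term-by-term comparison with the formula printed in [1].

Section 2 recalls the algorithm and proves the representer theorem. Section 3 contains the error analysis, and Section 4 concludes.

## 2. Least square ranking with coefficient regularization

Let $\mathcal X\subset\mathbb R^n$ be compact, let $M>0$, and let $\rho$ be a probability distribution on $\mathcal Z=\mathcal X\times[0,M]$. The sample $\mathbf z=\{z_i\}_{i=1}^m=\{(x_i,y_i)\}_{i=1}^m$, with $m\ge2$, is drawn independently from $\rho$. For the loss $\ell(f,z,z')=(y-y'-f(x)+f(x'))^2$, define

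$$
\mathcal E(f)=\iint\ell(f,z,z')\,d\rho(z)\,d\rho(z'),\qquad
\mathcal E_{\mathbf z}(f)=\frac{2}{m(m-1)}\sum_{k<l}\ell(f,z_k,z_l),
$$

and $\tilde{\mathcal E}_{\mathbf z}=\frac{m-1}{m}\mathcal E_{\mathbf z}$. Thus $\mathcal E(f)$ and $\tilde{\mathcal E}_{\mathbf z}(f)$ are twice the variance of $y-f(x)$ under $\rho$ and under the empirical distribution, respectively.

Let $K:\mathcal X\times\mathcal X\to\mathbb R$ be measurable with $|K|\le\kappa$, where $\kappa>0$. Write $f_\alpha=\sum_{i=1}^m\alpha_iK(\cdot,x_i)$. For $\lambda>0$, CLSRRank outputs $f_{\mathbf z,\lambda}=f_{\alpha_{\mathbf z}}$, where

$$
\alpha_{\mathbf z}=\arg\min_{\alpha\in\mathbb R^m}\big\{\tilde{\mathcal E}_{\mathbf z}(f_\alpha)+\lambda m\|\alpha\|_2^2\big\}.\tag{1}
$$

Put $K_{\mathbf x}=[K(x_i,x_j)]_{i,j=1}^m$ and $Y=(y_1,\dots,y_m)^T$. Let $K_{\mathbf x}^i$ and $Y^i$ be obtained from these by replacing every row with the $i$th row. As in [1], set

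$$
A=\frac2mK_{\mathbf x}^TK_{\mathbf x}+\lambda mI-\frac1{m^2}\sum_{i=1}^m\big((K_{\mathbf x}^i)^TK_{\mathbf x}+K_{\mathbf x}^TK_{\mathbf x}^i\big),
$$

$$
B=\frac2mK_{\mathbf x}^TY-\frac1{m^2}\sum_{i=1}^m\big((K_{\mathbf x}^i)^TY+K_{\mathbf x}^TY^i\big).
$$

**Theorem 1.** *The output of CLSRRank is $f_{\mathbf z,\lambda}=\sum_i\alpha_{\mathbf z,i}K(\cdot,x_i)$, where $\alpha_{\mathbf z}$ is the unique solution of $A\alpha=B$.*

**Proof.** Let $P=I-\frac1m\mathbf 1\mathbf 1^T$ be the centering projection. Since $\sum_iK_{\mathbf x}^i=\mathbf 1\mathbf 1^TK_{\mathbf x}$ and $\sum_iY^i=\mathbf 1\mathbf 1^TY$, we have

$$
A=\tfrac2mK_{\mathbf x}^TPK_{\mathbf x}+\lambda mI\succ0,\qquad B=\tfrac2mK_{\mathbf x}^TPY.
$$

The objective in (1) is $\frac2m\|P(Y-K_{\mathbf x}\alpha)\|_2^2+\lambda m\|\alpha\|_2^2$. Up to an additive constant, this equals $(\alpha-A^{-1}B)^TA(\alpha-A^{-1}B)$. ∎

The linear system also bounds the coefficients. Multiplying it by $\alpha_{\mathbf z}^T$ and writing $v=PK_{\mathbf x}\alpha_{\mathbf z}$ gives

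$$
\lambda m\|\alpha_{\mathbf z}\|_2^2=\frac2m\langle v,PY-v\rangle\le\frac{\|PY\|_2^2}{2m}\le\frac{M^2}{8},\tag{2}
$$

because a variable in $[0,M]$ has variance at most $M^2/4$.

## 3. Generalization error analysis

For $R>0$, denote

$$
\mathcal F_{\mathbf z,R}=\{f_\alpha:m\|\alpha\|_2^2\le R^2\},\qquad L=M+2\kappa R.
$$

For $f_\alpha$ in this ball, $\|\alpha\|_1\le R$. Hence $y-f_\alpha(x)$ lies in the interval $J=[-\kappa R,M+\kappa R]$, which has length $L$.

### 3.1. The risk deviation as a quadratic form

We use the bounded differences inequality in its exponential form ([11]; see also the proof of Theorem 6.2 in [12]). If a function $F$ of at most $m$ independent variables changes by at most $c$ when any one variable is changed, then

$$
\mathbb E\,e^{s(F-\mathbb EF)}\le e^{mc^2s^2/8}\qquad\text{for all }s\in\mathbb R.\tag{3}
$$

Define $\phi_0(z)=y/M$ and $\phi_i(z)=K(x,x_i)/(2\kappa)$ for $1\le i\le m$. Each of these functions takes values in an interval of length 1. For $0\le i,j\le m$, put

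$$
h_{ij}(z,z')=(\phi_i(z)-\phi_i(z'))(\phi_j(z)-\phi_j(z')),
$$

$$
D_{ij}=\iint h_{ij}\,d\rho\,d\rho-\frac2{m(m-1)}\sum_{k<l}h_{ij}(z_k,z_l).
$$

We have $y-f_\alpha(x)=\sum_{i=0}^ma_i\phi_i(z)$ with $a_0=M$ and $a_i=-2\kappa\alpha_i$. Expanding the square in the loss gives

$$
\mathcal E(f_\alpha)-\mathcal E_{\mathbf z}(f_\alpha)=\sum_{i,j=0}^ma_ia_jD_{ij}.\tag{4}
$$

**Lemma 1.** *For all $0\le i,j\le m$, we have $\mathbb E\exp(mD_{ij}^2/4)\le\sqrt2\,e^{8/m}$.*

**Proof.** Condition on the at most two sample points with indices in $\{i,j\}\setminus\{0\}$, and write $\mathbb E'$ for the conditional expectation. Now $h=h_{ij}$ is a fixed symmetric function.

For fixed $z'$, the two factors of $h(z,z')$ lie in $[-u,1-u]$ and $[-v,1-v]$ for some $u,v\in[0,1]$. So the oscillation of $h(\cdot,z')$ is at most

$$
\max\{uv,(1-u)(1-v)\}+\max\{u(1-v),(1-u)v\}=\max\{u,v,1-u,1-v\}\le1.
$$

With $h$ held fixed, changing one of the $m$ points therefore changes the average of $h$ over pairs by at most $2/m$. Replacing the conditioned points in this average by fresh independent draws makes it unbiased for $\iint h\,d\rho\,d\rho$. Hence $b=\mathbb E'D_{ij}$ satisfies $|b|\le4/m$, and (3) gives

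$$
\mathbb E'e^{sD_{ij}}\le e^{sb+s^2/(2m)}.
$$

Take $s=g\sqrt{m/2}$, with $g$ an independent standard normal variable, and average over $g$:

$$
\mathbb E'e^{mD_{ij}^2/4}\le\mathbb E_g\,e^{gb\sqrt{m/2}+g^2/4}=\sqrt2\,e^{mb^2/2}\le\sqrt2\,e^{8/m}.\qquad∎
$$

### 3.2. Generalization bound

We can now prove the main result.

**Theorem 2.** *For all $R>0$ and $\varepsilon>0$,*

$$
\operatorname{Prob}\Big\{\sup_{f\in\mathcal F_{\mathbf z,R}}|\mathcal E(f)-\mathcal E_{\mathbf z}(f)|\ge\varepsilon\Big\}\le4\exp\Big(-\frac{m\varepsilon^2}{4L^4}\Big).\tag{5}
$$

*In particular, for $\lambda>0$ and $0<\delta<1$, with confidence at least $1-\delta$,*

$$
|\mathcal E(f_{\mathbf z,\lambda})-\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})|\le2M^2\Big(1+\frac{\kappa}{\sqrt{2\lambda}}\Big)^2\sqrt{\frac{\log(4/\delta)}m}.\tag{6}
$$

**Proof.** The weights $p_0=M/L$ and $p_1=\dots=p_m=2\kappa R/(mL)$ sum to 1. If $m\|\alpha\|_2^2\le R^2$, then $\sum_ia_i^2/p_i\le ML+2\kappa RL=L^2$. By (4) and the Cauchy–Schwarz inequality,

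$$
\sup_{f\in\mathcal F_{\mathbf z,R}}|\mathcal E(f)-\mathcal E_{\mathbf z}(f)|^2\le L^4W,\qquad W=\sum_{i,j=0}^mp_ip_jD_{ij}^2.
$$

For $m\ge8$, Jensen's inequality and Lemma 1 give

$$
\mathbb E\,e^{mW/4}\le\sum_{i,j=0}^mp_ip_j\,\mathbb E\,e^{mD_{ij}^2/4}\le\sqrt2\,e<4,
$$

and (5) follows from Markov's inequality.

For $2\le m\le7$, (5) is trivial. A variable in $J$ has variance at most $L^2/4$, so both risks lie in $[0,\frac{mL^2}{2(m-1)}]$. For $\varepsilon$ in this range, the right side of (5) exceeds $4/e>1$.

Finally, (2) allows the choice $R=M/\sqrt{8\lambda}$, which gives (6). ∎

Since $\tilde{\mathcal E}_{\mathbf z}(f_{\mathbf z,\lambda})\le\tilde{\mathcal E}_{\mathbf z}(0)\le M^2/2$, the bound (6) also holds for $\tilde{\mathcal E}_{\mathbf z}$ after adding $M^2/(2(m-1))$.

**Remark 1.** The covering method runs as follows. Take a fixed class $\mathcal G$, bounded by $\kappa R$, that contains every $\mathcal F_{\mathbf z,R}$. Let $\mathcal N(\mathcal G,\eta)$ be its covering number in the uniform norm. On $\mathcal G$ the loss lies in $[0,L^2]$, and $\mathcal E-\mathcal E_{\mathbf z}$ is $8L$-Lipschitz. Hoeffding's inequality for $U$-statistics [13], applied at level $\varepsilon/2$ on a net, bounds the left side of (5) by

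$$
2\,\mathcal N\Big(\mathcal G,\frac{\varepsilon}{16L}\Big)\exp\Big(-\frac{\lfloor m/2\rfloor\varepsilon^2}{2L^4}\Big).\tag{7}
$$

Theorem 2 implies (7) whenever the covering number is at least 2. Moreover, (7) yields a rate only after a further capacity estimate. For fixed $R$, the condition $\log\mathcal N(\mathcal G,\eta)=O(\eta^{-s})$ gives $O(m^{-1/(2+s)})$. Theorem 2 gives $O(m^{-1/2})$ for every bounded kernel.

### 3.3. Relative bound

Covering bounds are also stated in relative form, with faster remainders obtained from Bernstein's inequality. Covering numbers can be removed from this form too. The argument is independent of Theorem 2 and uses a stronger tool, due to Oliveira, which we quote from [14, Theorem 1.2]. If $X_1,\dots,X_m$ are fixed symmetric $d\times d$ matrices with $\sum_iX_i^2\preceq\nu I$, and $\sigma_i$ are independent uniform signs, then

$$
\operatorname{Prob}\Big\{\Big\|\sum_i\sigma_iX_i\Big\|\ge u\Big\}\le2d\,e^{-u^2/(2\nu)}\qquad(u>0).\tag{8}
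$$

We combine (8) with a double sample, as used for data dependent classes in [15], and with the regularized whitening familiar from ridge regression [16]. The conclusion has the form of the optimistic rates of [17].

**Theorem 3.** *Let $R>0$, $0<\delta<1$ and $\Lambda=\log(12m^2/\delta)$. With confidence at least $1-\delta$, every $f\in\mathcal F_{\mathbf z,R}$ satisfies*

$$
\Big|\sqrt{\mathcal E(f)}-\sqrt{\tilde{\mathcal E}_{\mathbf z}(f)}\Big|\le20L\sqrt{\Lambda/m}.\tag{9}
$$

*In particular, with confidence at least $1-\delta$,*

$$
\mathcal E(f_{\mathbf z,\lambda})\le2\,\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})+800M^2\Big(1+\frac\kappa{\sqrt{2\lambda}}\Big)^2\frac\Lambda m.
$$

**Proof.** Consider the residuals $r(z)=y-f(x)-c$ with $f\in\mathcal F_{\mathbf z,R}$ and $c\in J$. They satisfy $|r|\le L$. Let $\mathbf z'$ be an independent copy of $\mathbf z$, and let $p,q$ be the root mean squares of $r$ on $\mathbf z,\mathbf z'$. Put $\eta=L\sqrt{24\Lambda/m}$.

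*Comparison of the two samples.* Swapping $z_i$ with $z_i'$ whenever $\sigma_i=-1$ preserves the joint law. Fix the $2m$ points before swapping, call their inputs $w_1,\dots,w_{2m}$, and define

$$
\psi(z)=\Big(\frac yM,\ 1,\ \frac{K(x,w_1)}{\kappa\sqrt{2m}},\dots,\frac{K(x,w_{2m})}{\kappa\sqrt{2m}}\Big)^T,\qquad\|\psi(z)\|_2^2\le3.
$$

Whatever the swaps, each residual has the form $r=\langle\beta,\psi\rangle$ with $\|\beta\|_2^2\le M^2+c^2+2\kappa^2R^2\le2L^2$.

For $k\in\{1,\dots,m\}$, put $t=12\Lambda k^2$ and

$$
S=tI+\sum_i\big(\psi(z_i)\psi(z_i)^T+\psi(z_i')\psi(z_i')^T\big).
$$

Let $v_i=S^{-1/2}\psi(z_i)$, $v_i'=S^{-1/2}\psi(z_i')$ and $X_i=v_iv_i^T-v_i'v_i'^T$. These vectors have squared norm at most $3/t$. Since $(U-V)^2\preceq2U^2+2V^2$ for symmetric $U,V$,

$$
\sum_iX_i^2\preceq\frac6t\sum_i(v_iv_i^T+v_i'v_i'^T)\preceq\frac6tI.
$$

Apply (8) with $u=1/k$ and $d=2m+2$, and evaluate the quadratic form at $S^{1/2}\beta$. Outside an event of probability at most $4m(m+1)e^{-\Lambda}\le\delta/2$, the swapped samples satisfy, for all $r$ and $k$,

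$$
|p^2-q^2|\le\frac{\beta^TS\beta}{km}\le\frac{(p+q)^2}k+k\eta^2.
$$

If $p+q\ge\eta$, choose $k=\lfloor(p+q)/\eta\rfloor$, which is at most $m$ because $p+q\le2L$. Then $\theta=(p+q)/(k\eta)\in[1,2)$ and $|p-q|\le(\theta+\theta^{-1})\eta\le\frac52\eta$. If $p+q<\eta$, the same bound is immediate.

*Removal of the second sample.* Given $\mathbf z$, fix a residual $r$ and let $\mu=\|r\|_{L^2(\rho)}$. If $\mu>0$, then

$$
\mathbb E_{\mathbf z'}(q-\mu)^2\le\frac{\operatorname{Var}_{\mathbf z'}(q^2)}{\mu^2}\le\frac{L^2}m,
$$

while $q=0$ almost surely if $\mu=0$. So $|q-\mu|\le L\sqrt{2/m}$ with conditional probability at least $1/2$. If some residual has $|p-\mu|>\frac52\eta+L\sqrt{2/m}$, it therefore has $|p-q|>\frac52\eta$ with conditional probability at least $1/2$. Consequently, with confidence $1-\delta$, all residuals satisfy

$$
|p-\mu|\le\tfrac52\eta+L\sqrt{2/m}.
$$

Now $\mathcal E(f)=2\min_{c\in J}\mu^2$ and $\tilde{\mathcal E}_{\mathbf z}(f)=2\min_{c\in J}p^2$. Since $\Lambda\ge1$ and $\frac52\sqrt{48}+2<20$, this proves (9). The last assertion follows by squaring, using (2) and $\tilde{\mathcal E}_{\mathbf z}\le\mathcal E_{\mathbf z}$. ∎

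## 4. Conclusion

The difference between the expected and empirical risks of CLSRRank can be bounded without measuring the capacity of its hypothesis space. Expanding the loss reduces the problem to statistics with at most two data dependent centers, and the $\ell_2$ penalty lets us average their exponential moments. The complete proof of the uniform bound consists of identity (4), Lemma 1 and the few lines of Theorem 2. The approximation error, which requires assumptions relating $K$ to $\rho$, is not considered here.

## References

[1] H. Chen, Z. Pan, L. Li, Learning performance of coefficient-based regularized ranking, Neurocomputing 133 (2014) 54–62.

[2] S. Agarwal, P. Niyogi, Generalization bounds for ranking algorithms via algorithmic stability, J. Mach. Learn. Res. 10 (2009) 441–474.

[3] H. Chen, The convergence rate of a regularized ranking algorithm, J. Approx. Theory 164 (2012).

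[4] Y. Zhao, J. Fan, L. Shi, Learning rates for regularized least squares ranking algorithm, Anal. Appl. 15 (2017).

[5] E. Greenshtein, Y. Ritov, Persistence in high-dimensional linear predictor selection and the virtue of overparametrization, Bernoulli 10 (2004) 971–988.

[6] N. Littlestone, M. Warmuth, Relating data compression and learnability, Technical report, University of California, Santa Cruz, 1986.

[7] D. McAllester, PAC-Bayesian model averaging, in: Proc. COLT, 1999.

[8] P. Germain, A. Lacoste, F. Laviolette, M. Marchand, S. Shanian, A PAC-Bayes sample-compression approach to kernel methods, in: Proc. ICML, 2011.

[9] H. Sun, Q. Wu, Least square regression with indefinite kernels and coefficient regularization, Appl. Comput. Harmon. Anal. 30 (2011) 96–109.

[10] T. Pahikkala, E. Tsivtsivadze, A. Airola, J. Järvinen, J. Boberg, An efficient algorithm for learning to rank from preference graphs, Mach. Learn. 75 (2009) 129–165.

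[11] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[12] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[13] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[14] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389–434; arXiv:1004.4389.

[15] A. Cannon, J. M. Ettinger, D. Hush, C. Scovel, Machine learning with data dependent hypothesis classes, J. Mach. Learn. Res. 2 (2002) 335–358.

[16] D. Hsu, S. M. Kakade, T. Zhang, Random design analysis of ridge regression, Found. Comput. Math. 14 (2014) 569–600.

[17] N. Srebro, K. Sridharan, A. Tewari, Smoothness, low noise and fast rates, in: Advances in Neural Information Processing Systems 23, 2010.
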